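\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
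\newcommand{\gaus}{\mathcal{N}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\LTF}{\mathrm{LTF}}
\newcommand{\lift}{\mathrm{Lift}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Near-Optimal Cryptographic Hardness\\ for Agnostically Learning Gaussian Halfspaces and ReLUs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the complexity of agnostically learning halfspaces on $\R^n$ to error $\mathrm{OPT}+\eps$ when the examples are Gaussian. Diakonikolas, Kane and Ren showed that the known $n^{O(1/\eps^2)}$ running time is close to optimal if Learning with Errors (LWE) is sub-exponentially hard. Their proof passes through sparse-secret LWE and several continuous variants of LWE. We give a short, self-contained proof of their theorem, from the same assumption and for the full range of parameters. It rests on two elementary devices. Exchanging two independent copies of the noise lets us pass to a $\pm1$ secret, and sorting independent Gaussians turns a uniform residue into an exactly Gaussian coordinate. We need no sparse secrets, convolution theorems for discrete Gaussians, or rejection sampling. The same argument gives their lower bound for ReLU regression.
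\end{abstract}

\section{Introduction}

A halfspace, or Linear Threshold Function (LTF), labels a point $\bx\in\R^n$ by $\sign(\ip{\bw}{\bx}-t)$, for some $\bw\in\R^n$ and $t\in\R$. It is \emph{homogeneous} if $t=0$. In the agnostic model the labels are unrestricted, and the learner must predict almost as well as the best halfspace. This paper concerns the case of Gaussian examples.

For a distribution $D$ on labeled examples, write $R_{0-1}(h;D)=\pr_{(\bx,y)\sim D}[h(\bx)\neq y]$ and $R_2(h;D)=\E_{(\bx,y)\sim D}[(h(\bx)-y)^2]$. With a class of functions in place of $h$, these symbols denote the infimum over the class.

\begin{problem}[Agnostically Learning Gaussian Halfspaces]\label{prob:ltf}
The input is $\eps\in(0,1)$ and i.i.d.\ samples from a distribution $D$ on $\R^n\times\{\pm1\}$ whose $\bx$-marginal is $\gaus(\mathbf 0,\mathbf I)$. With probability at least $2/3$, output some $h:\R^n\to\{\pm1\}$ satisfying $R_{0-1}(h;D)\le R_{0-1}(\LTF;D)+\eps$.
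\end{problem}

\paragraph{Prior Work on Problem~\ref{prob:ltf}}
Polynomial regression solves the problem in time $n^{O(1/\eps^2)}$~\cite{KKMS08,DKN10}. Diakonikolas, Kane and Ren~\cite{DKR23} proved a nearly matching lower bound from the sub-exponential hardness of LWE~\cite{Reg09}. Most of their work goes into proving hardness of a continuous version of LWE (cLWE), by the following chain of reductions.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item The secret is made sparse. This uses a theorem of Gupte, Vafa and Vaikuntanathan~\cite{GVV22}, which extends Micciancio's reduction for binary secrets~\cite{Mic18}.
\item The noise is made continuous, by a lattice smoothing argument from~\cite{GVV22}.
\item The examples are made continuous, by a second smoothing argument from~\cite{GVV22}.
\item The examples are made nearly Gaussian by sampling discrete Gaussians on lattice cosets, and then exactly Gaussian by rejection sampling.
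\end{enumerate}
Independently, Tiegel~\cite{Tie23} obtained a similar lower bound from worst-case lattice assumptions, starting from the hardness theorems for cLWE in~\cite{BRST21,GVV22}. Huang and Juba~\cite{HJ26} extended the theorem of~\cite{DKR23} to homogeneous halfspaces, taking the outcome of the above chain as given. In each of these proofs the main difficulty lies in the hardness of cLWE. This leads us to ask:
\begin{center}
\emph{Is there a short, elementary route from standard LWE to Problem~\ref{prob:ltf}?}
\end{center}
We give such a route. It also applies to regression with the activation $\relu(t)=\max\{0,t\}$.

\begin{problem}[Gaussian ReLU Regression]\label{prob:relu}
Let $\relu$ also denote the class of functions $\relu(\ip{\bw}{\bx}-t)$ with $\|\bw\|_2\le1$. The input is $\eps\in(0,1)$ and i.i.d.\ samples from a distribution $D$ with $\bx$-marginal $\gaus(\mathbf 0,\mathbf I)$ and bounded real labels. With probability at least $2/3$, output some $h:\R^n\to\R$ satisfying $R_2(h;D)\le R_2(\relu;D)+\eps$.
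\end{problem}

\paragraph{Prior Work on Problem~\ref{prob:relu}}
Time $n^{\poly(1/\eps)}$ suffices~\cite{DGKKS20}. A qualitatively matching lower bound was derived in~\cite{DKR23} from the same chain of reductions.

\subsection{Our Results}

We reprove both main theorems of~\cite{DKR23} under the LWE assumption made there (Assumption~\ref{asm:lwe} below).

\begin{theorem}[Halfspaces]\label{thm:inf-ltf}
Suppose Assumption~\ref{asm:lwe} holds, and fix $c>0$ and $\alpha<2$. For $\eps\le1/\log^{1/2+c}n$, solving Problem~\ref{prob:ltf} takes time at least $\min\{n^{\Omega(1/(\eps\sqrt{\log n})^\alpha)},2^{n^{0.99}}\}$.
\end{theorem}

\begin{theorem}[ReLUs]\label{thm:inf-relu}
Suppose Assumption~\ref{asm:lwe} holds, and fix $c>0$ and $\alpha<1/2$. For $\eps\le1/\log^{2+c}n$, solving Problem~\ref{prob:relu} takes time at least $\min\{n^{\Omega(1/(\eps\log^2n)^\alpha)},2^{n^{0.99}}\}$.
\end{theorem}

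We also recover the stronger decision versions in~\cite{DKR23}, which rule out even a very small distinguishing advantage (Theorems~\ref{thm:ltf} and~\ref{thm:relu}). Our contribution is the proof, which invokes no earlier reduction. The three textbook facts it uses are proved in Appendix~\ref{app:facts}.

\subsection{Techniques}

As in~\cite{DKR23,Tie23}, the labels of our hard instance oscillate along a hidden direction. If the frequency is $\omega$, a halfspace has correlation of order $1/\omega$ with them. Starting from LWE in dimension $\ell$, we obtain $\omega=\Theta(\sqrt\ell\log\ell)$. An agnostic learner must succeed whatever the noise is, so our noise only has to be small. It may be non-Gaussian, and it may depend on the example. Thus we neither need nor prove the hardness of cLWE itself. There are three steps.

\emph{A short secret, by exchanging noise terms.}
We first pass to a secret $\bz\in\{\pm1\}^d$ with $d=O(\ell\log\ell)$. The plan is that of~\cite{GKPV10,BLPRS13,Mic18}: replace the examples by noisy points of a random low-dimensional subspace, and apply the leftover hash lemma to $\bz$. The known obstacle is that the noise $\be$ in an example reappears in its label as $\ip{\bz}{\be}$, which leaks information about $\bz$. Our hybrids are closest to those of~\cite{Mic18}, where the leak is removed by a gadget matrix of sums and differences, analyzed through convolutions of discrete Gaussians. We instead take an independent copy $\be'$ of $\be$ and observe that
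\[
\text{the distribution of }\ (\be+\be',\ \ip{\bz}{\be-\be'})\ \text{ does not depend on }\bz .
\]
Indeed, negating $z_i$ has the same effect as exchanging $e_i$ and $e_i'$. This holds for any distribution of the i.i.d.\ noise coordinates.

\emph{Gaussian examples, by sorting.}
Following~\cite{GVV22}, we encode a uniform $u\in\Z_q$ in the fractional part of a scaled Gaussian. To do so, we draw $q$ independent scaled Gaussians, sort them by fractional part, and return the one of rank $u$. The result is a uniformly chosen member of an i.i.d.\ sample, so it is exactly Gaussian. (This is the classical identity behind ranked set sampling~\cite{McI52}.) Its fractional part is close to $u/q$ because a binomial variable is concentrated. This one step replaces items 2--4 above.

\emph{All values of $\eps$, by padding.}
Sparse secrets are used in~\cite{DKR23} to reach values of $\eps$ far above $1/\sqrt n$. However, in the range of Theorem~\ref{thm:inf-ltf}, the running time to be excluded is at most $2^{(1/\eps^2)^{1-\delta}}$ for a constant $\delta>0$. We can therefore work in dimension about $1/\eps^2$, as in~\cite{Tie23}, and fill the remaining coordinates with independent Gaussians.

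Finally, we make the mean of the label a sinusoid, so that its correlations with a halfspace and with a ReLU both follow from integration by parts. Sinusoidal labels were connected to cLWE in~\cite{SZB21}. The homogeneous halfspace along the secret is the witness used in~\cite{Tie23,HJ26}, and~\cite{HJ26} show that its advantage is dominated by the first harmonic of their square-wave labels.

\section{Preliminaries}

\paragraph{Notation}
We identify $\Z_q$ with $\{0,\dots,q-1\}$, write $\{t\}\in[0,1)$ for the fractional part of $t$, and take $\log$ to base $2$. The uniform distribution on a finite set $A$ is $U(A)$. Throughout, $g\sim\gaus(0,1)$ and $\varphi$ is its density. For a real random variable $X$, let $\|X\|_{L^2}=\E[X^2]^{1/2}$.

We use the customary conventions for such reductions. Algorithms may compute with real numbers and sample one-dimensional Gaussians, continuous or discrete. They are given the parameters of the problems involved and are halted when their time runs out. A learner's time bound also covers one evaluation of its hypothesis. Asymptotic claims refer to all sufficiently large dimensions.

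\paragraph{Learning with Errors}
A \emph{source} draws a hidden state once, and then emits samples that are i.i.d.\ given that state.

\begin{definition}[Indistinguishability]
Let $X$ and $Y$ be sources indexed by $\ell$. The \emph{advantage} of an algorithm is the difference between its acceptance probabilities on $X$ and on $Y$. We write $X\approx Y$ if, for every constant $\beta\in(0,1)$, no algorithm using $2^{O(\ell^\beta)}$ time and samples achieves advantage $2^{-O(\ell^\beta)}$.
\end{definition}

The relation $\approx$ is symmetric and transitive, and it is preserved when the same efficient randomized procedure is applied to both sources. It holds whenever the two sample sequences, of any length, are within total variation distance $2^{-\ell}$.

Let $\chi$ be the distribution on $\Z$ with mass proportional to $\exp(-\pi j^2/\sigma^2)$ at $j$, where $\sigma=c_0\sqrt\ell$ and $c_0$ is a sufficiently large constant. Our only estimate about $\chi$ is the standard bound $\|e\|_{L^2}=O(\sigma)$ for $e\sim\chi$.

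\begin{assumption}[Sub-exponential LWE; Assumption 2.3 of~\cite{DKR23}]\label{asm:lwe}
Let $q\le\ell^{O(1)}$. Consider the source that draws $\bs\sim U(\Z_q^\ell)$ and emits $(\ba,\ip{\bs}{\ba}+e\bmod q)$, with fresh $\ba\sim U(\Z_q^\ell)$ and $e\sim\chi$. This source is $\approx U(\Z_q^\ell\times\Z_q)$.
\end{assumption}

For the rest of the paper, $q$ is any odd integer in $[\ell^6,2\ell^6]$, and
\begin{equation}\label{eq:params}
d=\lceil\ell\log q\rceil+2\ell,\qquad \tau=\sqrt{\ln q},\qquad \omega=2\pi\tau\sqrt d=\Theta(\sqrt\ell\log\ell).
\end{equation}
The first step of the reduction is the following proposition. Appendix~\ref{app:binary} proves it by the exchange argument.

\begin{proposition}[LWE with a $\pm1$ Secret]\label{prop:binary}
For $\bz\in\{\pm1\}^d$, let $P_\bz$ be the distribution of
\[
(\bu,\ \ip{\bz}{\bu}+\eta\bmod q),\qquad \eta=e_0-2\ip{\bz}{\be'},
\]
where $\bu\sim U(\Z_q^d)$, $e_0\sim\chi$ and $\be'\sim\chi^d$ are independent. Under Assumption~\ref{asm:lwe}, the source that draws $\bz\sim U(\{\pm1\}^d)$ and emits samples of $P_\bz$ is $\approx U(\Z_q^d\times\Z_q)$.
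\end{proposition}

\section{Hardness of Agnostically Learning Gaussian LTFs}\label{sec:ltf}

The main result is the following decision version of Theorem~\ref{thm:inf-ltf}, which contains Theorem 3.1 of~\cite{DKR23}.\footnote{The decision theorems in~\cite{DKR23} normalize the Gaussian to have covariance $\mathbf I/(2\pi)$. Rescaling $\bx$ does not affect halfspaces. In Section~\ref{sec:relu} it multiplies a weight vector of norm $o(1)$ by a constant, which is also harmless.} A distinguisher is required to achieve its advantage for every $D$ satisfying the alternative hypothesis.

\begin{theorem}\label{thm:ltf}
Suppose Assumption~\ref{asm:lwe} holds. Fix constants $\beta\in(0,1)$ and $\gamma,C>0$, and let $\log^\gamma n\le k\le n$. Given samples from a distribution $D$ on $\R^n\times\{\pm1\}$ with $\bx$-marginal $\gaus(\mathbf 0,\mathbf I)$, no $n^{O(k^\beta)}$-time algorithm tells the following cases apart with advantage $n^{-O(k^\beta)}$.
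\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \textbf{Alternative Hypothesis:} Some homogeneous LTF $h$ has $R_{0-1}(h;D)\le1/2-C/\sqrt{k\log n}$.
\item \textbf{Null Hypothesis:} The label $y$ is uniform on $\{\pm1\}$ and independent of $\bx$.
\end{enumerate}
\end{theorem}

We begin with the sorting step. For $u\in\Z_q$, the procedure $\lift(u)$ draws independent $g_1,\dots,g_q\sim\gaus(0,1)$, lists them in increasing order of $\{\tau g_j\}$, and returns the one with exactly $u$ predecessors. Ties have probability zero.

\begin{lemma}\label{lem:sort}
If $u\sim U(\Z_q)$ and $x=\lift(u)$, then $x\sim\gaus(0,1)$ and $\|u/q-\{\tau x\}\|_{L^2}\le2/\sqrt q$.
\end{lemma}

\begin{proof}
Write $x=g_J$. For fixed $g_1,\dots,g_q$, the map $u\mapsto J$ is a bijection. Hence $J$ is uniform and independent of $(g_1,\dots,g_q)$. It follows that $x\sim\gaus(0,1)$ and that, given $J$ and $x$, the other $q-1$ draws are independent standard Gaussians.

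Now $u$ counts those draws with $\{\tau g_j\}<\{\tau x\}$. Given $J$ and $x$, it is therefore binomial with $q-1$ trials and success probability $p=F(\{\tau x\})$, where $F$ is the distribution function of $\{\tau g\}$. Thus
\[
\E[(u-qp)^2\mid J,x]=(q-1)p(1-p)+p^2\le q,
\]
and so $\|u/q-p\|_{L^2}\le1/\sqrt q$. Finally, $\{\tau g\}$ is nearly uniform: Fact~\ref{fact:wrap} gives $|p-\{\tau x\}|\le1/q$.
\end{proof}

\paragraph{The reduction}
Let $n\ge d$ and fix a phase $\theta$. We will use $\theta=0$ for halfspaces and $\theta=\pi/2$ for ReLUs. Map each sample $(\bu,b)\in\Z_q^d\times\Z_q$ to a labeled example $(\bx,y)$ as follows, using fresh randomness for every choice.
\begin{enumerate}[itemsep=0pt]
\item Set $x_i=\lift(u_i)$ for $i\le d$, and draw $x_i\sim\gaus(0,1)$ for $d<i\le n$.
\item Draw $y\in\{\pm1\}$ with mean $\sin(2\pi b/q-\theta)$.
\end{enumerate}

\begin{lemma}\label{lem:red}
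The reduction takes $\poly(n)$ time per sample and maps $U(\Z_q^d\times\Z_q)$ to the null distribution. For every $\bz\in\{\pm1\}^d$, it maps $P_\bz$ to a distribution $D_\bz$ with $\bx$-marginal $\gaus(\mathbf 0,\mathbf I)$. Moreover, let $\bw=(\bz,\mathbf 0)/\sqrt d\in\R^n$. Then, for every $f:\R\to\R$ with $\|f(g)\|_{L^2}\le1$,
\[
\E_{(\bx,y)\sim D_\bz}[y\,f(\ip{\bw}{\bx})]=\E[\sin(\omega g-\theta)f(g)]+O(\omega^{-3}).
\]
\end{lemma}

\begin{proof}
The time bound holds because $q\le 2n^6$. In both cases $\bu$ is uniform, so $\bx\sim\gaus(\mathbf 0,\mathbf I)$ by Lemma~\ref{lem:sort}. If $b$ is uniform and independent of $\bu$, then $y$ is independent of $\bx$, and its mean is $q^{-1}\sum_{b\in\Z_q}\sin(2\pi b/q-\theta)=0$.

Now let $(\bu,b)\sim P_\bz$. Because the $z_i$ are integers,
\[
\frac bq\equiv\tau\sum_{i\le d}z_ix_i+\xi\pmod 1,\qquad\text{where}\quad
\xi=\sum_{i\le d}z_i\Big(\frac{u_i}q-\{\tau x_i\}\Big)+\frac\eta q .
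\]
Hence $y$ is drawn with mean $\sin(\omega\ip{\bw}{\bx}-\theta+2\pi\xi)$. The triangle inequality and Lemma~\ref{lem:sort} give
\[
\|\xi\|_{L^2}\le\frac{2d}{\sqrt q}+O\Big(\frac{d\sigma}q\Big)=O(\ell^{-2}\log\ell)=O(\omega^{-3}).
\]
The sine is $1$-Lipschitz and $\ip{\bw}{\bx}\sim\gaus(0,1)$. By Cauchy--Schwarz, deleting the term $2\pi\xi$ therefore changes the correlation with $f(\ip{\bw}{\bx})$ by at most $2\pi\|\xi\|_{L^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ltf}]
Put $L=k\log n$ and $\ell=\lfloor L/\log^3L\rfloor$. Both tend to infinity with $n$. Let $\delta=(1-\beta)\gamma/(1+\gamma)\in(0,1)$. For large $n$ we have
\begin{equation}\label{eq:check}
d\le n,\qquad \omega^2=o(k\log n),\qquad k^\beta\log n\le\ell^{1-\delta/2}.
\end{equation}
The first holds because $L\le n\log n$, so that $d=O(L/\log^2L)=O(n/\log n)$. The second holds because $\omega^2=O(L/\log L)$. For the third, $\log n\le k^{1/\gamma}$ gives $k\ge L^{\gamma/(1+\gamma)}$. Hence $k^\beta\log n=L/k^{1-\beta}\le L^{1-\delta}$, while $\ell=L^{1-o(1)}$.

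Apply the reduction with $\theta=0$, and let $h(\bx)=\sign(\ip{\bw}{\bx})$. By Lemma~\ref{lem:red} and integration by parts (Fact~\ref{fact:parts}),
\[
\E_{D_\bz}[y\,h(\bx)]=2\int_0^\infty\sin(\omega t)\varphi(t)\,dt+O(\omega^{-3})=\frac{2\varphi(0)}\omega+O(\omega^{-3}).
\]
Thus $R_{0-1}(h;D_\bz)=1/2-\Omega(1/\omega)$. Since $\omega=o(\sqrt{k\log n})$, every $D_\bz$ satisfies the alternative hypothesis.

Suppose that a distinguisher as in the theorem exists. Composed with the reduction, it tells $P_\bz$ from uniform for every $\bz$, and hence also for random $\bz$. By~\eqref{eq:check}, it does so in time $2^{O(\ell^{1-\delta/2})}$ with advantage $2^{-O(\ell^{1-\delta/2})}$. This contradicts Proposition~\ref{prop:binary}.
\end{proof}

The lower bound for learning follows by testing the learner's hypothesis on fresh samples.

\begin{corollary}\label{cor:ltf}
Suppose Assumption~\ref{asm:lwe} holds, and fix $\beta\in(0,1)$ and $c>0$. Let $\eps\le1/\log^{1/2+c}n$ and $k=\min\{n,1/(\eps^2\log n)\}$. Then Problem~\ref{prob:ltf} cannot be solved in time $n^{O(k^\beta)}$.
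\end{corollary}

\begin{proof}
We have $\log^{2c}n\le k\le n$ and $\eps':=1/\sqrt{k\log n}\ge\eps$. Run a purported learner on the problem of Theorem~\ref{thm:ltf} with $C=3$. In the alternative case, its hypothesis has error at most $1/2-2\eps'$ with probability at least $2/3$. In the null case, every hypothesis has error $1/2$. By Chebyshev's inequality, $O(1/\eps'^2)\le\poly(n)$ fresh samples estimate the error to within $\eps'/2$ with probability at least $0.9$. Accept if the estimate is at most $1/2-\eps'$. This test has advantage at least $0.6-0.1$, contradicting Theorem~\ref{thm:ltf}.
\end{proof}

To obtain Theorem~\ref{thm:inf-ltf}, take $\beta=\max\{\alpha/2,0.99\}$. If $k<n$, then $k^\beta\ge1/(\eps\sqrt{\log n})^\alpha$. If $k=n$, then $n^{k^\beta}\ge2^{n^{0.99}}$.

\section{Hardness of ReLU Regression with Gaussian Marginals}\label{sec:relu}

Changing the phase of the labels gives Theorem 4.1 of~\cite{DKR23}. As in that paper, we convert correlation into squared error by scaling the ReLU down.

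\begin{theorem}\label{thm:relu}
Theorem~\ref{thm:ltf} remains true when its alternative hypothesis is replaced by $R_2(\relu;D)\le1-C/(k\log n)^2$.
\end{theorem}

\begin{proof}
Choose $\ell$ as before, and apply the reduction with $\theta=\pi/2$. By Lemma~\ref{lem:red} and Fact~\ref{fact:parts},
\[
\rho:=\E_{D_\bz}[y\,\relu(\ip{\bw}{\bx})]=-\int_0^\infty\cos(\omega t)\,t\varphi(t)\,dt+O(\omega^{-3})=\frac{\varphi(0)}{\omega^2}+O(\omega^{-3}).
\]
In particular $0<\rho<1$ for large $n$. So $h(\bx)=\relu(\ip{\rho\bw}{\bx})=\rho\,\relu(\ip{\bw}{\bx})$ belongs to the class $\relu$, and
\[
R_2(h;D_\bz)=1-2\rho^2+\rho^2/2=1-\Omega(\omega^{-4}).
\]
By~\eqref{eq:check}, every $D_\bz$ satisfies the new alternative hypothesis. The last paragraph of the proof of Theorem~\ref{thm:ltf} now applies unchanged.
\end{proof}

\begin{corollary}\label{cor:relu}
Suppose Assumption~\ref{asm:lwe} holds, and fix $\beta\in(0,1)$ and $c>0$. Let $\eps\le1/\log^{2+c}n$ and $k=\min\{n,1/(\sqrt\eps\log n)\}$. Then Problem~\ref{prob:relu} cannot be solved in time $n^{O(k^\beta)}$.
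\end{corollary}

\begin{proof}
Here $\log^{c/2}n\le k\le n$ and $\eps':=1/(k\log n)^2\ge\eps$. Run a purported learner on the problem of Theorem~\ref{thm:relu} with $C=3$, and clip its hypothesis $h$ to $[-1,1]$. Clipping cannot increase the squared loss, and it bounds the loss by $4$. In the alternative case, $R_2(h;D)\le1-2\eps'$ with probability at least $2/3$. In the null case, $R_2(h;D)=1+\E[h(\bx)^2]\ge1$. As in Corollary~\ref{cor:ltf}, $\poly(n)$ fresh samples separate the two cases with constant advantage, a contradiction.
\end{proof}

Theorem~\ref{thm:inf-relu} follows by taking $\beta=\max\{2\alpha,0.99\}$.

\appendix
\section*{APPENDIX}

\section{Additional Technical Background}\label{app:facts}

The following facts are standard. We state them for the parameters in~\eqref{eq:params}.

\begin{fact}[A Wide Gaussian Modulo 1]\label{fact:wrap}
The distribution function $F$ of $\{\tau g\}$ satisfies $|F(t)-t|\le1/q$ on $[0,1]$.
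\end{fact}

\begin{proof}
The density of $\tau g$ modulo $1$ is smooth, and its $j$-th Fourier coefficient is $\E[e^{-2\pi\ii j\tau g}]=e^{-2\pi^2\tau^2j^2}=q^{-2\pi^2j^2}$. It therefore differs from $1$ everywhere by at most $2\sum_{j\ge1}q^{-19j}\le1/q$.
\end{proof}

\begin{fact}[Integration by Parts]\label{fact:parts}
For $f(t)=\varphi(t)$ and for $f(t)=t\varphi(t)$,
\[
I(f):=\int_0^\infty e^{\ii\omega t}f(t)\,dt=\frac{\ii f(0)}\omega-\frac{f'(0)}{\omega^2}+O(\omega^{-3}).
\]
\end{fact}

\begin{proof}
Apply the identity $I(f)=(\ii/\omega)(f(0)+I(f'))$ three times, and use $|I(f''')|\le\int_0^\infty|f'''|=O(1)$.
\end{proof}

\begin{fact}[Leftover Hash Lemma~\cite{HILL99}]\label{fact:lhl}
Let $\bS\sim U(\Z_q^{d\times\ell})$ and $\bz\sim U(\{\pm1\}^d)$ be independent. Then $(\bS,\bS^\top\bz)$ is within total variation distance $2^{-\ell}$ of $U(\Z_q^{d\times\ell}\times\Z_q^\ell)$.
\end{fact}

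\begin{proof}
Let $\bz'$ be an independent copy of $\bz$. If $\bz\ne\bz'$, then some entry of $\bz-\bz'$ is $\pm2$. This is invertible modulo the odd number $q$, so $\bS^\top(\bz-\bz')$ is uniform. Writing $p_\bS$ for the mass function of $\bS^\top\bz$ given $\bS$, we obtain
\[
\E_\bS\sum_{\br\in\Z_q^\ell}(p_\bS(\br)-q^{-\ell})^2=\pr[\bS^\top\bz=\bS^\top\bz']-q^{-\ell}\le2^{-d}.
\]
By Cauchy--Schwarz, the distance is at most $\sqrt{q^\ell2^{-d}}\le2^{-\ell}$.
\end{proof}

\section{Hardness of LWE with a \texorpdfstring{$\pm1$}{+/-1} Secret}\label{app:binary}

In this appendix all arithmetic is modulo $q$. We first record the usual extension of LWE to several secrets.

\begin{lemma}\label{lem:multi}
Suppose Assumption~\ref{asm:lwe} holds, and let $m\le\poly(\ell)$. Consider the source that draws $\bS\sim U(\Z_q^{m\times\ell})$ and emits $\bS\ba+\be$, with fresh $\ba\sim U(\Z_q^\ell)$ and $\be\sim\chi^m$. This source is $\approx U(\Z_q^m)$.
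\end{lemma}

\begin{proof}
Let $G_i$ be this source with all coordinates after the $i$-th replaced by fresh uniform ones. Choose $i\in\{1,\dots,m\}$ and $\bs_1,\dots,\bs_{i-1}\in\Z_q^\ell$ uniformly, once. Given a sample $(\ba,b)$, output
\[
(\ip{\bs_1}{\ba}+e_1,\ \dots,\ \ip{\bs_{i-1}}{\ba}+e_{i-1},\ b),
\]
with fresh $e_j\sim\chi$, followed by $m-i$ uniform coordinates. This turns the LWE source into $G_i$ and the uniform source into $G_{i-1}$. Averaging over $i$, an advantage $\Delta$ between $G_m$ and $G_0$ becomes an advantage $\Delta/m$ against LWE.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
Given a source $H$ of pairs $(\bv,t)\in\Z_q^d\times\Z_q$, define a new source $\Phi(H)$ as follows. Draw $\bz\sim U(\{\pm1\}^d)$ once, and transform each sample by
\[
(\bv,t)\ \longmapsto\ (\bv+\be',\ \ip{\bz}{\bv-\be'}+t),\qquad\text{with fresh }\be'\sim\chi^d .
\]
This procedure is efficient, so it preserves $\approx$. We apply it to the four sources with samples
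\[
H_0:\ (\bv,\ e_0),\qquad H_1:\ (\bS\ba+\be,\ e_0),\qquad H_2:\ (\bS\ba+\be,\ \ip{\bs}{\ba}+e_0),\qquad H_3:\ (\bv,\ t).
\]
Here $\bS\in\Z_q^{d\times\ell}$ and $\bs\in\Z_q^\ell$ are uniform and drawn once. Each sample uses fresh uniform $\bv,t,\ba$ and fresh $e_0\sim\chi$, $\be\sim\chi^d$.

In $\Phi(H_0)$, the vector $\bu=\bv+\be'$ is uniform and independent of $(\bz,\be',e_0)$, and the last coordinate equals $\ip{\bz}{\bu}+e_0-2\ip{\bz}{\be'}$. So $\Phi(H_0)$ is the source in the proposition. The source $\Phi(H_3)$ is uniform, because the transformation is a bijection for fixed $\bz$ and $\be'$. Lemma~\ref{lem:multi} gives $H_0\approx H_1$ (with $m=d$) and $H_2\approx H_3$ (with $m=d+1$). It remains to compare $\Phi(H_1)$ with $\Phi(H_2)$.

The samples of both have the form
\[
\Big(\bS\ba+\be+\be',\ \ \ip{\br}{\ba}+\sum_{i\le d}z_i(e_i-e_i')+e_0\Big),
\]
where $\br=\bS^\top\bz$ for $\Phi(H_1)$ and $\br=\bS^\top\bz+\bs$ for $\Phi(H_2)$. Condition on $\bS,\bs,\bz$. In every sample, exchange $e_i$ and $e_i'$ at each index with $z_i=-1$. This preserves the joint distribution of the noise and leaves $\be+\be'$ unchanged, while it turns the sum into $\sum_i(e_i-e_i')$.

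Hence the conditional distribution of the entire sample sequence depends only on $(\bS,\br)$, and it does so in the same way for both sources. The pair $(\bS,\br)$ is uniform for $\Phi(H_2)$. By Fact~\ref{fact:lhl}, it is within distance $2^{-\ell}$ of uniform for $\Phi(H_1)$. The two sample sequences are therefore within distance $2^{-\ell}$, whatever their length. We conclude that $\Phi(H_0)\approx\Phi(H_1)\approx\Phi(H_2)\approx\Phi(H_3)$.
\end{proof}

\end{document}
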